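# Noisy Neurons Give Private Weight Updates: Differential Privacy of Forward Learning at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-learning algorithms perturb the neurons of a network in order to estimate gradients. Feng et al. (2025) asked whether this noise can also provide differential privacy (DP). The difficulty is that it passes through nonlinear layers, becomes non-Gaussian and data-dependent, and yields weight updates of low rank. We show that it nevertheless suffices. The main theorem states that the Gram matrix of $n$ independent random vectors is $(\epsilon,\delta)$-DP with $\epsilon=O(\kappa^2R^2\ln(n/\delta)/\sqrt n)$ in every dimension. Here $R$ and $\kappa$ are two Fisher-information-type parameters of the individual laws. The bound is optimal up to the logarithm. Consequently, neuron noise of order $n^{-1/4}$, up to logarithms, makes the single-pass likelihood ratio method private on Lipschitz networks with an arbitrary binary reward. No noise is added to the gradient, no rank condition is needed, and the bound contains no product of layer norms. A layer-wise variant allows black-box modules and has the privacy-variance trade-off of DP-SGD on wide layers, up to logarithms and one gain factor. The proof uses rotations between examples, which leave the Gram matrix unchanged.

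## 1 Introduction

Neural networks can memorize their training data, and the standard protection is DP-SGD (Abadi et al., 2016). It clips each example's gradient and adds an independent Gaussian to every coordinate of the sum. Forward-learning algorithms already use Gaussian noise, but they place it on neurons rather than on weights. Feng et al. (2025) proposed to obtain privacy from this noise and designed the DP-ULR algorithm for that purpose.

Three obstacles stand in the way. First, the update of a linear layer has rank at most the batch size $n$. In a wide layer it therefore has no density and cannot be close to a Gaussian mechanism. Second, the covariance of the update depends on the data and can itself leak. Third, noise that has passed through a nonlinear layer has a complicated law that differs between examples. Feng et al. address these points with a full-rank assumption, a controller for the smallest eigenvalue, and a Gaussian approximation. Section 4.2 shows that these are not enough. This leaves the question: *does the noise that travels through a deep network make its weight updates private?*

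We prove that it does, provided that both factors of each outer product are noisy. Such updates are blocks of the Gram matrix of the per-example neuron states, and we show that the whole Gram matrix is private. The contributions are as follows.

- We prove a dimension-free privacy theorem for Gram matrices of non-Gaussian vectors with data-dependent laws (Theorem 3.2).
- We deduce privacy for noisy networks of any width and depth. This covers Hebbian-type rules and the single-pass likelihood ratio method (Theorem 3.4).
- We show that a layer-wise likelihood ratio method is private for black-box modules, with variance comparable to that of DP-SGD (Theorem 3.5).
- We show that the main bound is optimal up to a logarithm, and that it fails for non-Gaussian neuron noise (Section 4).

## 2 Background and Related Work

### 2.1 Differential Privacy

Two datasets of equal size are *adjacent* if they differ in one example.

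**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

We analyze one release on one batch. Amplification by subsampling (Balle et al., 2018) and advanced composition (Dwork et al., 2010) then cover a training run.

**Proposition 2.2.** Suppose each of $T$ adaptive releases is $(\epsilon,2\delta)$-DP on its batch, with $\epsilon\le1$ and $\delta\le0.01$. Suppose each batch is a fresh uniform subset of $n$ out of $N$ examples, and $(n/N)\epsilon\sqrt T\le1$. Then the run is $\big(O((n/N)\epsilon\sqrt{T\ln(1/\delta)}),\,(2T+1)\delta\big)$-DP.

### 2.2 Differential Privacy in Deep Learning

Noise on activations is usually analyzed as a local mechanism, as in DP-Forward (Du et al., 2023). The noise on each neuron must then be comparable to the norm of the whole signal, whatever the batch size. General shuffling bounds (Feldman et al., 2021) require a local privacy parameter of at most about $\ln n$, so they allow the noise to decrease only logarithmically in $n$. Ohana et al. (2021) perturb the feedback signal of direct feedback alignment. They analyze the update column by column, with a bound that grows with the number of weights.

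The mathematically closest results concern Gram matrices of *Gaussian* vectors. These include Gaussian sketches and Wishart noise (Blocki et al., 2012; Sheffet, 2015), input perturbation for quadratic losses (Fukuchi et al., 2017), and orthogonal masking of noisy records (Ding et al., 2022). Pierquin et al. (2026) derive privacy bounds from the Fisher information of noncentral Wishart families. The last two papers already exploit orthogonal invariance. Once noise is propagated through a nonlinearity, the Gram matrix is no longer Wishart, and that is the case treated here.

### 2.3 Forward Learning

The likelihood ratio method multiplies the injected noise by the observed loss or reward (Williams, 1992; Peng et al., 2022; Jiang et al., 2023). For perturbations of the parameters, Gupta et al. (2025) show that estimators which vanish on the zero loss are not inherently private. Wang and Tang (2026) study how the law of the search direction affects intrinsic privacy in distributed optimization. The estimators below perturb neurons, and their feedback is $\pm1$, so they fall outside the class of Gupta et al.

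## 3 Methodology

Section 3.1 fixes notation, and Section 3.2 describes the algorithms. Section 3.3 states the privacy theorems, and Section 3.4 compares them with DP-SGD. Proofs are in Appendices A and B.

### 3.1 Preliminaries

Throughout, $n$ is the batch size, $\delta\in(0,0.01]$, and
$$p=\ln(n/\delta)\ge4 .$$
The letter $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a random scalar or vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a random matrix we use the Frobenius norm inside the expectation.

A random vector $Y\in\mathbb R^d$ has *score* $s$ if $s(Y)$ is integrable and
$$\mathbb E[s(Y)g(Y)]=\mathbb E[\nabla g(Y)]\qquad\text{for all }g\in C_c^\infty(\mathbb R^d).\tag{1}$$
Thus $s$ is minus the gradient of the log-density. The *relative score* is $b(y)=y-s(y)$. It equals $x$ when $Y\sim\mathcal N(x,I)$, so it measures the signal carried by $Y$.

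**Definition 3.1.** $Y$ is *$(R,\kappa)$-regular* if it has a score and
$$\|b(Y)\|_{2p}\le R,\qquad \|\langle e,s(Y)\rangle\|_q\le\kappa\sqrt q\quad\text{for all unit vectors $e$ and }2\le q\le2p .$$

The definition involves no second derivatives, log-concavity or Poincaré inequality.

### 3.2 The algorithms

Layer $l$ has weights $\theta^l\in\mathbb R^{m_l\times m_{l-1}}$. All vectors denoted by $\xi$ or $z$ in the algorithms are standard Gaussian and are drawn independently for each example. Both algorithms release the sum of the per-example estimates over the batch. The current weights are a function of earlier releases, so bounds on their norms can be enforced by projection at no privacy cost.

**Algorithm 1 (single pass).** The input satisfies $|x|\le1$. Each $\phi_l$ is 1-Lipschitz with values in the unit ball, for example a ReLU followed by norm clipping.

1. Set $y^0=x+\sigma\xi^0$ and $y^l=\phi_l(\theta^ly^{l-1}+\tau z^l)+\sigma\xi^l$ for $l=1,\dots,L$.
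2. Receive a reward $r\in\{\pm1\}$. It is an arbitrary, possibly random, function of $y^L$ and the example, such as "correct or incorrect".
3. Return $g^l=\tau^{-1}r\,z^l(y^{l-1})^\top$ for every $l$.

This is the classical likelihood ratio estimator with noise on the input and after every module. Differentiating the Gaussian density of the pre-activation gives $\mathbb Eg^l=\nabla_{\theta^l}\mathbb Er$.

**Algorithm 2 (one layer, $K$ repeats).** As in DP-ULR, each layer is treated separately. Let the layer have weights $\theta\in\mathbb R^{m\times k}$ and input $x$ with $|x|\le1$. Let the measurable function $\ell:\mathbb R^m\to[-1,1]$ represent the rest of the network together with the loss. Both $x$ and $\ell$ may depend on the example arbitrarily. Fix $\Gamma\ge\max\{1,\|\theta\|_{\rm op}/\tau\}$ and put $\sigma=1/(\Gamma\sqrt K)$.

1. Set $y=x+\sigma\xi$.
2. For $j=1,\dots,K$, draw a bit $r_j\in\{\pm1\}$ with conditional mean $\frac12\ell(\theta y+\tau z_j)$.
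3. Set $u=K^{-1/2}\sum_jr_jz_j$ and return $g=\dfrac{2}{\tau\sqrt K}\,uy^\top$.

Here $\mathbb Eg=\nabla_\theta\mathbb E\,\ell(\theta y+\tau z)$. Unlike DP-ULR, the algorithm perturbs the layer's input and reports each loss through one random bit. It has no gradient clipping, controller or rejection step.

### 3.3 Differential privacy of forward learning

**Theorem 3.2 (Gram matrices).** Let $\kappa\ge1$ and $R\ge\sqrt p$. Let $Y_1,\dots,Y_n\in\mathbb R^d$ be independent. Suppose the law of $Y_i$ is determined by example $i$ and is $(R,\kappa)$-regular for every possible example. Then, for every $d$, releasing $S=\sum_iY_iY_i^\top$ is $(\epsilon,\delta)$-DP with
$$\epsilon=C\,\frac{\kappa^2R^2\ln(n/\delta)}{\sqrt n},$$
provided that this value is at most 1.

The theorem allows $R^2$ to be almost as large as $\sqrt n$. A single $Y_i$ may then reveal its example almost with certainty. The theorem also allows $d\gg n$, where $S$ reveals the exact span of the vectors.

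**Idea of the proof.** We move the law of $Y_1$ to $\mathcal N(0,I)$ along the Ornstein–Uhlenbeck flow. Rotating the pair $(Y_1,Y_i)$ does not change $S$. Small rotations with all the other examples reproduce the flow on average, so $S$ sees only a centered average of independent terms. This average has size $n^{-1/2}$. The inner products $\langle Y_1,Y_i\rangle$, which have size $\sqrt d$, cancel exactly.

Two earlier ideas lie behind this argument. One is the use of vector fields along the fibers of a statistic to bound its Fisher information (Artstein et al., 2004). The other is the approximation of a heat bath by rotations with a finite reservoir in Kac's model (Bonetto et al., 2017).

**Definition 3.3.** An *$(A,\Lambda,H)$-network with noise $\sigma$* produces a state $h\in\mathbb R^d$ by
$$h_j=F_j(h_1,\dots,h_{j-1})+\sigma Z_j,\qquad Z\sim\mathcal N(0,I_d).$$
The map $F$ may depend on the example arbitrarily. It is $\Lambda$-Lipschitz, satisfies $|F|\le A$, and has $\|DF\|_F\le H$ almost everywhere. The coordinates are split into three fixed, possibly empty, groups $h=(h_{\rm act},h_{\rm probe},h_{\rm out})$. A reward $r\in\{\pm1\}$ is any measurable function of $h_{\rm out}$, the example and independent randomness.

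**Theorem 3.4 (Deep networks).** Run such a network independently on each example, and put $Y_i=(h_{{\rm act},i},\,r_ih_{{\rm probe},i})$. Then $\sum_iY_iY_i^\top$ is $(\epsilon,\delta)$-DP with
$$\epsilon=C(1+\Lambda)^2\Big(\frac{A^2}{\sigma^2}+H^2+(1+\Lambda)^2p\Big)\frac p{\sqrt n},$$
provided that this value is at most 1.

With $h=h_{\rm act}$, the theorem covers every rule computed from batch sums of products of two neurons. Examples are Hebbian rules, and feedback alignment or backpropagation when the error units are noisy neurons with a bounded Lipschitz computation.

The constant $\Lambda$ describes a *single step* of the computation. For a chain of layers it is governed by the largest layer norm. The end-to-end sensitivity of the network may be exponential in the depth without affecting the bound.

**Application to Algorithm 1.** Take $h_{\rm act}=(y^0,\dots,y^{L-1})$, $h_{\rm probe}=(\sigma z^l)_l$ and $h_{\rm out}=y^L$. The released sums are multiples of blocks of the Gram matrix, and we may take
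$$A^2=L+1,\qquad\Lambda^2=\max_l\|\theta^l\|_{\rm op}^2+\frac{\tau^2}{\sigma^2},\qquad H^2=\sum_l\Big(\|\theta^l\|_F^2+\frac{m_l\tau^2}{\sigma^2}\Big).$$
Suppose that $\Lambda=O(1)$. Suppose also that $\sigma^2\|\theta^l\|_F^2+\tau^2m_l\le1$ for each $l$, so that the fresh noise entering a layer does not exceed the activation bound. Then
$$\epsilon=O\!\left(\Big(\frac L{\sigma^2}+p\Big)\frac p{\sqrt n}\right).$$
For large batches it therefore suffices to take $\sigma$ of order $\sqrt{Lp/\epsilon}\;n^{-1/4}$.

**Theorem 3.5 (Black-box modules).** Let $K\ge8p$. The batch sum of Algorithm 2 is $(\epsilon,2\delta)$-DP with $\epsilon=C\Gamma^2Kp/\sqrt n$, provided that this value is at most 1. It satisfies
$$\mathbb E\Big\|\sum_i(g_i-\mathbb Eg_i)\Big\|_F^2\le C\,\frac{\Gamma^2p^2}{\tau^2\epsilon^2}\,(m+K)(k+\Gamma^2K).$$

### 3.4 DP-SGD vs. neuron noise

**Variance.** For black-box losses in $[-1,1]$, the smoothed gradient can have norm of order $1/\tau$. For instance, take $\theta=0$ and let $\ell$ be the sign of one coordinate. Even with exact gradients, the standard Gaussian mechanism then has squared error of order $mk\ln(1/\delta)/(\tau\epsilon)^2$. If $m,k\ge\sqrt n$ and $\delta\le1/n$, the bound in Theorem 3.5 exceeds this by a factor $O(\Gamma^2\ln(1/\delta))$.

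**Rank.** This range includes $m,k\gg n$. There the update has rank at most $n$, whereas the DP-SGD update has full rank. The two output laws are mutually singular, so the guarantee cannot come from approximating one by the other.

**Noise redundancy.** Feng et al. point out that anisotropic noise wastes variance. In Theorem 3.5 the waste appears in the terms $K$ and $\Gamma^2K$ added to the widths. It costs only a constant factor once the widths exceed $\sqrt n$.

## 4 Analysis of the DP Bound

### 4.1 Optimality

**Proposition 4.1.** Let $\kappa\ge1$, $R\ge2\kappa\sqrt{2p}$ and $\kappa^2R^2\le\sqrt n$. There are $(R,\kappa)$-regular laws for which $(\epsilon,\delta)$-DP of $S$ requires $\epsilon+\delta\ge\kappa^2R^2/(60\sqrt n)$.

For $\kappa=1$ the example is a single noisy neuron. Hence the exponent in $\sigma\approx n^{-1/4}$ is also optimal in Theorem 3.4.

### 4.2 Which noise is needed

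**Both factors must be noisy.** Consider an update $\sum_iu_ix_i^\top$ with clean inputs and $u_i\ne0$ almost surely. If every $x_i=e_1$, its second column is zero. If one input is replaced by $e_2$, that column is almost surely nonzero. So the update is not DP for any $\delta<1$.

**An eigenvalue bound is not enough.** The theorem in Appendix B of Feng et al. asserts a dimension-free Rényi bound for subsampled sums of Gaussians. It assumes that the means have norm at most 1 and that the batch covariance has smallest eigenvalue at least 16. This is false as stated.

Take all means zero, all covariances $I_d$, and rejection threshold 16. Add one example with covariance $\frac32I_d$. As $d\to\infty$, the squared norm of the output divided by $d$ converges in law to an integer-valued variable on the smaller dataset. On the larger dataset the limit is a half-integer with positive probability. The Rényi divergence therefore tends to infinity. We do not use that theorem.

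**The neuron noise cannot be arbitrary.** Matching the first two Gaussian moments does not suffice.

**Proposition 4.2.** Let $Y_i=x_ie_1+\zeta_i$. Let the coordinates of the $\zeta_i$ be i.i.d. sub-Gaussian with mean 0, variance 1 and fourth moment different from 3. Let $x_i=0$ for $i\ge2$. There is a sequence $d=d(n)$ for which the laws of $S$ under $x_1=0$ and $x_1=n^{1/8}$ have total variation distance tending to 1.

With Gaussian noise, Theorem 3.2 bounds the same distance by $O(n^{-1/4}\ln n)$ for every $d$. Both propositions are proved in Appendix C.

## 5 Conclusions

Gaussian noise on neurons makes outer-product weight updates private, even after it has passed through a deep nonlinear network. The required noise decreases as $n^{-1/4}$ in the batch size, and the batch may be much smaller than the width. The quantities that govern privacy are the two score bounds of Definition 3.1. Appendix D discusses the limitations.

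## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- S. Artstein, K. Ball, F. Barthe, A. Naor. Solution of Shannon's problem on the monotonicity of entropy. J. Amer. Math. Soc., 2004.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- F. Bonetto, M. Loss, H. Tossounian, R. Vaidyanathan. Uniform approximation of a Maxwellian thermostat by finite reservoirs. Comm. Math. Phys., 2017.
- P. Comon. Independent component analysis, a new concept? Signal Processing, 1994.
- A. A. Ding, S. S. Wu, G. Miao, S. Chen. Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211, 2022.
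- M. Du et al. DP-Forward: fine-tuning and inference on language models with differential privacy in forward pass. CCS, 2023.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT, 2006.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
- V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.
- M. Feng, Z. Zhang, J. Jiang, Y. Peng, C. Xu. Forward learning with differential privacy. arXiv:2504.00411, 2025.
- K. Fukuchi, Q. K. Tran, J. Sakuma. Differentially private empirical risk minimization with input perturbation. arXiv:1710.07425, 2017.
- D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.
- J. Jiang et al. One forward is enough for neural network training via likelihood ratio method. Preprint, 2023.
- R. Ohana et al. Photonic differential privacy with direct feedback alignment. NeurIPS, 2021.
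- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
- Y. Peng et al. A new likelihood ratio method for training artificial neural networks. INFORMS J. Comput., 2022.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.
- J. Wang, Y. Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators. arXiv:2611.01373, 2026.
- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.

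## Appendix A. Distribution of the Neuron States

This appendix derives Theorems 3.4 and 3.5 from Theorem 3.2. Call an integrable random vector $\hat s$ a *proxy score* of $Y$ if it satisfies (1) in place of $s(Y)$. It need not be a function of $Y$. In that case
$$s(Y)=\mathbb E[\hat s\mid Y],\qquad b(Y)=\mathbb E[Y-\hat s\mid Y].\tag{2}$$
By Jensen's inequality, moment bounds for $\hat s$ and $Y-\hat s$ pass to $s$ and $b$.

### A.1 Proof of Theorem 3.4

Divide the state by $\sigma$. This replaces $A$ by $A/\sigma$ and preserves $\Lambda$ and $H$, so assume $\sigma=1$. Put $\kappa_0=1+\Lambda$.

The state has the locally Lipschitz density $(2\pi)^{-d/2}\exp(-|h-F(h)|^2/2)$. Hence its score is $s^h=Z-X$, where $X=DF(h)^\top Z$, and $h-s^h=F(h)+X$.

Row $j$ of $DF(h)$ depends only on $Z_1,\dots,Z_{j-1}$. For any random vector $w$ whose coordinates are predictable in this sense, successive conditioning gives
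$$\mathbb E\exp\big(\langle w,Z\rangle-|w|^2/2\big)=1.\tag{3}$$
Take $w=\lambda(I-DF)e$ for a unit vector $e$. Then $\mathbb Ee^{\lambda\langle e,s^h\rangle}\le e^{\lambda^2\kappa_0^2/2}$, so $\|\langle e,s^h\rangle\|_q\le C\kappa_0\sqrt q$.

Next we use the method of mixtures. Take $w=DF\,v$ in (3), and average over $v\sim\mathcal N(0,\kappa_0^{-2}I)$. With $V=DF^\top DF$ this gives
$$\mathbb E\Big[\det(I+V/\kappa_0^2)^{-1/2}\exp\big(\tfrac12X^\top(\kappa_0^2I+V)^{-1}X\big)\Big]=1.$$
Since $V\preceq\kappa_0^2I$ and $\operatorname{tr}V\le H^2$, we obtain $\mathbb E\exp(|X|^2/(4\kappa_0^2))\le\exp(H^2/(2\kappa_0^2))$. Thus $\Pr[|X|^2>2H^2+4\kappa_0^2t]\le e^{-t}$, and $\|X\|_{2p}\le C(H+\kappa_0\sqrt p)$.

Now fix $h_{\rm out}$ and the independent randomness of the reward, which fixes $r$. Integration by parts in the remaining coordinates shows that $\hat s=(s^h_{\rm act},\,rs^h_{\rm probe})$ is a proxy score of $Y$. For a unit vector $e=(e',e'')$,
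$$|Y-\hat s|\le|F(h)+X|,\qquad|\langle e,\hat s\rangle|\le|\langle e',s^h_{\rm act}\rangle|+|\langle e'',s^h_{\rm probe}\rangle|.$$
By (2), $Y$ is $\big(C(A+H+\kappa_0\sqrt p),\,C\kappa_0\big)$-regular. Theorem 3.2 applies. ∎

### A.2 Proof of Theorem 3.5

**Conditioning.** Generate the bits as follows. Each index $j$ is *blank* with probability $1/2$, and then $r_j$ is a fair coin. Otherwise $r_j$ has conditional mean $\ell(o_j)$, where $o_j=\theta y+\tau z_j$. The blank sets are independent of the data. By Hoeffding's inequality, every example has at least $K/4$ blank indices, except with probability $ne^{-K/8}\le\delta$. It suffices to prove $(\epsilon,\delta)$-DP conditionally on such blank sets.

Fix an example. Let $\omega^2\ge1/4$ be its fraction of blank indices. In the following, sums and products range over the other indices. Then
$$u=K^{-1/2}\textstyle\sum r_jz_j+\omega G,$$
where $G$ is an independent standard Gaussian. Put $Y=(y/\sigma,u)$. The release is a multiple of a block of $\sum_iY_iY_i^\top$.

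**A proxy score.** Use $Y$ and the nonblank pairs $(o_j,r_j)$ as coordinates. Their joint density is proportional to
$$\exp\Big(-\tfrac12|\xi|^2-\tfrac12|G|^2-\tfrac12\textstyle\sum|z_j|^2\Big)\prod\big(1+r_j\ell(o_j)\big).$$
With the pairs fixed, the product is constant, and $\xi$, $G$ and the $z_j$ are affine in $Y$. Differentiating in $Y$ gives the proxy score
$$\hat s=\big(\xi+B^\top X,\;G/\omega\big),\qquad B=\frac{\sigma\sqrt K}{\tau}\theta,\qquad X=-\frac{\sum z_j}{\sqrt K}+\frac{\sum r_j}{\omega K}\,G .$$
Here $\|B\|_{\rm op}\le1$, and $\|\langle e,X\rangle\|_q\le3\sqrt q$ for unit $e$. So we may take $\kappa=6$.

**The relative score.** We have $Y-\hat s=(x/\sigma-B^\top X,\,X')$ with $X'=u-G/\omega$. Let $P_*$ be the law under which all the $r_j$ are independent fair coins. The true law has density at most $2^K$ with respect to $P_*$.

Under $P_*$, given $y$ and the bits, $(X,X',u)$ is centered Gaussian, and
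$$\operatorname{Cov}(X,u)=\operatorname{Cov}(X',u)=0,\qquad\operatorname{Cov}(X)\preceq5I,\qquad\operatorname{Cov}(X')\preceq3I .$$
So for any unit vector $e(Y)$ that depends on $Y$, the true law satisfies
$$\mathbb E|\langle e(Y),X\rangle|^K\le2^K(5K)^{K/2}.$$
Choose $e(Y)$ in the direction of $\mathbb E[X\mid Y]$. Since $K\ge2p$, Jensen's inequality gives $\|\mathbb E[X\mid Y]\|_{2p}\le2\sqrt{5K}$. Likewise $\|\mathbb E[X'\mid Y]\|_{2p}\le2\sqrt{3K}$. By (2), $Y$ is $(9\Gamma\sqrt K,6)$-regular, and Theorem 3.2 gives the privacy claim.

**Variance.** Now drop the conditioning on the blank sets. Given $y$, the $K$ vectors $r_jz_j$ are independent, with second moment $m$ and mean of norm at most 1. So $\mathbb E[|u|^2\mid y]\le m+K$. Also $\mathbb E|y|^2\le1+\sigma^2k$. The squared error is therefore at most
$$\frac{4n}{\tau^2K}(m+K)(1+\sigma^2k)=\frac{4n}{\tau^2\Gamma^2K^2}(m+K)(k+\Gamma^2K).$$
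Substituting $n/K^2=C^2\Gamma^4p^2/\epsilon^2$ completes the proof. ∎

## Appendix B. Differential Privacy of the Gram Matrix

Put $\epsilon_0=\kappa^2R^2p/\sqrt n$ and $\eta=\sqrt{p/n}$. We may assume $\epsilon_0\le1$. We will repeatedly use
$$\sqrt p\le R,\qquad\eta\kappa R\le1,\qquad\eta p\le1,\qquad\kappa^2R^2\le n\le e^p .$$
Define the mixed norm $[X]=\|X\|_2+\eta\|X\|_p$.

### B.1 Restatement of known results

**Rosenthal's inequality** (Pinelis, 1994, Theorem 4.1). For independent centered $X_i$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\|X_i\|_2^2\Big)^{1/2}+Cp\,\Big(\sum\|X_i\|_p^p\Big)^{1/p}.$$
Since $n^{1/p}\le e$, it follows for independent $X_i$ and $n/4\le|I|\le n$ that
$$\Big\|\frac1{|I|}\sum_{i\in I}(X_i-\mathbb EX_i)\Big\|_p\le C\eta\max_i\,[X_i-\mathbb EX_i]\le2C\eta\max_i\,[X_i].\tag{4}$$

**Transport along a flow** (Ambrosio et al., 2008, Theorem 8.3.1). Let $q>1$. Suppose a weakly continuous curve of probability measures $\mu_t$ with finite $q$-th moments solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$. Then the $q$-Wasserstein distance between $\mu_{t_0}$ and $\mu_{t_1}$ is at most $\int_{t_0}^{t_1}\|v_t\|_{L^q(\mu_t)}dt$.

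**Gaussian moments.** For a standard Gaussian $G$ and $q\ge2$,
$$\|MG\|_q\le\sqrt q\,\|M\|_F,\qquad\|\langle MG,G\rangle-\operatorname{tr}M\|_q\le Cq\|M\|_F.\tag{5}$$

### B.2 The path to pure noise

**Lemma B.1.** Let $Y$ be $(R,\kappa)$-regular, and let $G$ be an independent standard Gaussian. For $t>0$ put $a=e^{-t}$, $c=\sqrt{1-a^2}$ and $W_t=aY+cG$. Let $J=\mathbb E[|b(Y)|^2\mid W_t]^{1/2}$. Then $W_t$ has a smooth score $s_t$ and relative score $b_t$, and the following hold.

1. $\frac d{dt}\mathbb Eg(W_t)=-\mathbb E\langle b_t(W_t),\nabla g(W_t)\rangle$ for $g\in C_c^\infty$.
2. $|b_t(W_t)|\le aJ$ and $\|J\|_{2p}\le R$. Also $\|\langle e,s_t(W_t)\rangle\|_{2p}\le C\kappa\sqrt p$ for unit $e$.
3. $Db_t(W_t)=M_1+M_2$ with $\|M_1\|_*\le2a^2J^2$ and $\|M_2\|_F\le\sqrt2\,a^2J/c$.
4. On an extension of the probability space, $Y=G'+F$ with $G'$ standard Gaussian and $\|F\|_{2p}\le R$.

*Proof.* Both $as(Y)+cG$ and $G/c$ are proxy scores of $W_t$. By (2),
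$$b_t(w)=a\,\mathbb E[b(Y)\mid W_t=w],\qquad s_t(w)=\frac{w-a\,\mathbb E[Y\mid W_t=w]}{c^2}.\tag{6}$$
The first proxy score and Jensen's inequality give part 2. Since $\frac d{dt}W_t=-W_t+G/c$, the second gives part 1.

The conditional law of $Y$ given $W_t=w$ is its law reweighted by $\exp(-|w-ay|^2/(2c^2))$. So conditional expectations are smooth in $w$, with
$$D_w\mathbb E[f(Y)\mid w]=\frac a{c^2}\operatorname{Cov}(f(Y),Y\mid w).$$
Put $\Xi=\operatorname{Cov}(Y\mid w)/c^2$. Differentiating both formulas in (6) and using $b_t(w)=w-s_t(w)$ gives
$$Db_t=\frac{a^2}{c^2}\operatorname{Cov}(b(Y),Y\mid w)=\frac{a^2}{c^2}(\Xi-I).$$
Let $\Xi$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. By Cauchy–Schwarz, $(\lambda_j-1)^2\le c^2\lambda_j\,\mathbb E[\langle e_j,b(Y)\rangle^2\mid w]$. Hence
$$\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le c^2J^2 .$$
The $j$-th term is at least $(\lambda_j-1)/2$ if $\lambda_j>2$, and at least $(\lambda_j-1)^2/2$ otherwise. Splitting the spectrum at 2 gives part 3.

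Part 4 follows the argument of Otto and Villani (2000). By parts 1 and 2, the law of $W_t$ solves the continuity equation with a velocity of $L^{2p}$ norm at most $e^{-t}R$. Moreover $Y=s(Y)+b(Y)\in L^{2p}$, so $W_t$ converges in $L^{2p}$ to $Y$ as $t\to0$ and to $G$ as $t\to\infty$. The $2p$-Wasserstein distance between their laws is thus at most $R$. Take an optimal coupling. ∎

### B.3 Moment estimates for the other examples

**Lemma B.2.** Let $Y$ be $(R,\kappa)$-regular with covariance $\Sigma$, and write $s=s(Y)$ and $b=b(Y)$. Then $\Sigma\succeq I/(2\kappa^2)$. The vector $\rho=\Sigma^{-1}(Y-\mathbb EY)$ has the following properties.

1. $\mathbb E[s\rho^\top]=\Sigma^{-1}$ and $\mathbb E[b\rho^\top]=I-\Sigma^{-1}$.
2. For every fixed matrix $M$ with $d$ rows and every random variable $V$,
$$\big[\,|M^\top\rho|\,V\,\big]\le C\kappa\|M\|_F\|V\|_{2p}.$$
3. For every fixed $d\times d$ matrix $M$,
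$$\big[\langle Ms,\rho\rangle-\mathbb E\langle Ms,\rho\rangle\big]\le C\kappa^2\min\{\sqrt p\,\|M\|_*,\;R\|M\|_F\}.$$

*Proof.* Since $s,Y\in L^2$, a cutoff argument extends (1) to affine $g$. So $\mathbb E[s(Y-\mathbb EY)^\top]=I$, which gives part 1. By Cauchy–Schwarz, $1\le2\kappa^2e^\top\Sigma e$ for every unit vector $e$.

For part 2, use Lemma B.1(4) to write $\rho=\Sigma^{-1}(G'+\bar F)$, where $\bar F=F-\mathbb EF$. Normalize so that $\|M\|_F=\|V\|_{2p}=1$, and put $\Theta=|M^\top\rho|$. Then
$$\mathbb E\Theta^2=\operatorname{tr}(M^\top\Sigma^{-1}M)\le2\kappa^2,\qquad\|\Theta\|_{2p}\le2\kappa^2(\sqrt{2p}+2R)\le C\kappa^2R .$$
Therefore $\eta\|\Theta V\|_p\le C\eta\kappa^2R\le C\kappa$. Markov's inequality gives $\Pr[|V|>e]\le e^{-2p}$. By Hölder's inequality and $2p\ge8$,
$$\mathbb E\Theta^2V^2\le e^2\,\mathbb E\Theta^2+\|\Theta\|_8^2\|V\|_8^2\,e^{-p}\le C\kappa^2+C\kappa^4R^2/n\le C\kappa^2 .$$

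For the nuclear bound in part 3, expand $M$ in its singular value decomposition. For unit vectors $e'$ and $e''$, part 2 gives $[\langle e',s\rangle\langle e'',\rho\rangle]\le C\kappa^2\sqrt p$.

For the Frobenius bound, use $s=G'+F-b$ to write
$$\langle Ms,\rho\rangle=\langle\Sigma^{-1}MG',G'\rangle+\langle\Sigma^{-1}MG',\bar F\rangle+\langle F-b,M^\top\rho\rangle .$$
By (5), the first term after centering has mixed norm at most $C\kappa^2(1+\eta p)\|M\|_F$. By (5) and Hölder's inequality, the second has mixed norm at most $C\kappa^2R(1+\eta\sqrt p)\|M\|_F$. By part 2, the third has mixed norm at most $C\kappa R\|M\|_F$. Centering at most doubles a mixed norm. ∎

### B.4 The rotation identity

Fix $t>0$, and let $W=W_t$ be the path of Lemma B.1 started from $Y_1$. Put
$$S_t=WW^\top+\sum_{i\ge2}Y_iY_i^\top .$$
For $i\ge2$, let $s_i,b_i,\rho_i,\Sigma_i$ be the quantities of Lemma B.2 for $Y_i$. Let $\mathbb E_i$ denote expectation over $Y_i$ alone. The fields $s_t$ and $b_t$, and all other vector fields, are evaluated at $W$.

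A *test function* $\varphi$ is a smooth compactly supported function on symmetric matrices. Because $\operatorname{tr}S_t=|W|^2+\sum_{i\ge2}|Y_i|^2$, the function $\varphi(S_t)$ has compact support in all the vectors. Write $X\simeq X'$ if $\mathbb E[(X-X')\varphi(S_t)]=0$ for every test function.

For a smooth vector field $v$ and a set $I\subseteq\{2,\dots,n\}$, define
$$\Delta(v)=\langle v,s_t\rangle-\operatorname{div}v,\qquad A_i(v)=\langle Dv\,s_i,\rho_i\rangle+\langle v,\rho_i\rangle\langle s_i,b_t\rangle,$$
$$\bar A_I(v)=\frac1{|I|}\sum_{i\in I}\big(A_i(v)-\mathbb E_iA_i(v)\big),\qquad Q_I=\frac1{|I|}\sum_{i\in I}\big(b_i\rho_i^\top-\mathbb E\,b_i\rho_i^\top\big).$$

**Lemma B.3.** We have $\Delta(v)\simeq\bar A_I(v)-\Delta(Q_Iv)$. The same holds with $Qv$ in place of $v$, if $Q$ is an integrable random matrix that depends only on $(Y_j)_{j\ge2,\,j\notin I}$.

*Proof.* Fix $i\in I$. The operator $\mathcal D=\langle Y_i,\nabla_W\rangle-\langle W,\nabla_{Y_i}\rangle$ generates rotations of the pair $(W,Y_i)$. These preserve $WW^\top+Y_iY_i^\top$, so $\mathcal D\varphi(S_t)=0$.

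Put $\psi=\langle v,\rho_i\rangle$, which is smooth in $(W,Y_i)$. Applying (1) to $W$ and to $Y_i$ gives
$$\mathbb E[(\mathcal D\psi)\varphi]=\mathbb E[\mathcal D(\psi\varphi)]=\mathbb E\big[\psi\varphi\,(\langle Y_i,s_t\rangle-\langle W,s_i\rangle)\big].$$
Substitute $Y_i=s_i+b_i$ and $W=s_t+b_t$. The terms $\langle s_i,s_t\rangle$ cancel, which is the step that removes the dimension. We find that
$$N_i:=\mathcal D\psi+\psi\,\big(\langle s_i,b_t\rangle-\langle b_i,s_t\rangle\big)\simeq0 .$$
Now $\mathcal D\psi=\langle Dv\,Y_i,\rho_i\rangle-\langle v,\Sigma_i^{-1}W\rangle$, and
$$\Delta(b_i\rho_i^\top v)=\langle v,\rho_i\rangle\langle b_i,s_t\rangle-\langle Dv\,b_i,\rho_i\rangle.\tag{7}$$
Hence $N_i=A_i(v)-\Delta(b_i\rho_i^\top v)-\langle v,\Sigma_i^{-1}W\rangle$. By Lemma B.2(1),
$$\mathbb E_iA_i(v)=\operatorname{tr}(\Sigma_i^{-1}Dv)+\langle v,\Sigma_i^{-1}b_t\rangle,$$
$$\mathbb E_i\Delta(b_i\rho_i^\top v)=\Delta(v)-\langle v,\Sigma_i^{-1}s_t\rangle+\operatorname{tr}(\Sigma_i^{-1}Dv).$$
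Since $s_t+b_t=W$, it follows that $\mathbb E_iN_i=-\Delta(v)$. Therefore
$$\Delta(v)\simeq\frac1{|I|}\sum_{i\in I}(N_i-\mathbb E_iN_i)=\bar A_I(v)-\Delta(Q_Iv).$$
For the last assertion, first condition on the vectors that determine $Q$. ∎

### B.5 Proof of Theorem 3.2

Suppose the two datasets differ in example 1. Since $\epsilon_0\le1$ forces $n\ge256$, we can choose disjoint sets $I_1,I_2\subseteq\{2,\dots,n\}$, each of size at least $n/4$. Apply Lemma B.3 once with each set:
$$\Delta(b_t)\simeq U_t:=\bar A_{I_1}(b_t)-\bar A_{I_2}(Q_{I_1}b_t)+\Delta(Q_{I_2}Q_{I_1}b_t).\tag{8}$$
With only one application, the estimates below would give $R^3$ instead of $R^2$.

**Step 1: conditional estimates.** Define $\beta(w)=\max_{i\ge2}\|\langle b_i,s_t(w)\rangle\|_{2p}$. By independence and Lemma B.1(2),
$$\mathbb E\beta(W)^{2p}\le\sum_{i\ge2}\mathbb E|\langle b_i,s_t\rangle|^{2p}\le n\,(C\kappa\sqrt p\,R)^{2p}.$$
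So $\|\beta(W)\|_{2p}\le C\kappa\sqrt p\,R$.

Fix $W$, a field $v$, a splitting $Dv=M_1+M_2$, and a matrix or vector $M$. For $I\in\{I_1,I_2\}$, take $L^p$ norms over $(Y_i)_{i\in I}$ only. Then (4) and Lemma B.2 give
$$\|\bar A_I(v)\|_p\le C\eta\kappa^2\big(\sqrt p\,|v||b_t|+\sqrt p\,\|M_1\|_*+R\|M_2\|_F\big),\tag{9}$$
$$\|\Delta(Q_Iv)\|_p\le C\eta\kappa\big(\beta(W)|v|+R\|Dv\|_F\big),\tag{10}$$
$$\|Q_IM\|_p\le C\eta\kappa R\|M\|_F.\tag{11}$$
For (9), apply parts 3 and 2 of the lemma to the two terms of $A_i(v)$. For (10), apply part 2 to both terms of (7). For (11), apply part 2 to $\|b_i\rho_i^\top M\|_F=|b_i||M^\top\rho_i|$.

**Step 2: the size of $U_t$.** Use (9) with the splitting from Lemma B.1(3), and then integrate over $W$. Since $a,c\le1$,
$$\|\bar A_{I_1}(b_t)\|_p\le C\eta\kappa^2\,\Big\|\sqrt p\,a^2J^2+\frac{Ra^2J}c\Big\|_p\le C\eta\sqrt p\,\kappa^2R^2\,\frac ac=C\epsilon_0\frac ac .$$

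For the other two terms of (8), condition on $W$ and $(Y_i)_{i\in I_1}$. Apply (9) with $M_1=0$, and (10), to the field $v=Q_{I_1}b_t$. The resulting bounds are linear in $|Q_{I_1}b_t|$ and $\|Q_{I_1}Db_t\|_F$. Integrate over $(Y_i)_{i\in I_1}$ using (11), and then over $W$. The two terms together have $L^p$ norm at most
$$C\eta^2\kappa R\,\Big\|\kappa^2\sqrt p\,|b_t|^2+\kappa^2R\|Db_t\|_F+\kappa\beta(W)|b_t|\Big\|_p .$$
By Lemma B.1, the $L^p$ norm of $\|Db_t\|_F$ is at most $CR^2a/c$, and $\|b_t\|_{2p}\le aR$. Using $\sqrt p\le R$, the last display is at most $C\eta^2\kappa^3R^4a/c\le C\epsilon_0^2a/c$. Hence
$$\|U_t\|_p\le C\epsilon_0\,\frac{e^{-t}}{\sqrt{1-e^{-2t}}},\qquad\int_0^\infty\|U_t\|_p\,dt\le\frac\pi2\,C\epsilon_0.\tag{12}$$

**Step 3: privacy.** Let $\varphi$ be a test function with values in $[0,1]$, and put $\Phi(t)=\mathbb E\varphi(S_t)$. This function is continuous on $[0,\infty]$. For $t>0$, Lemma B.1(1), (1) and (8) give
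$$\Phi'(t)=-\mathbb E[\Delta(b_t)\varphi(S_t)]=-\mathbb E[U_t\varphi(S_t)].$$
By Hölder's inequality, $|\Phi'(t)|\le\|U_t\|_p\,\Phi(t)^{1-1/p}$. Integrating and using (12) gives
$$|\Phi(0)^{1/p}-\Phi(\infty)^{1/p}|\le C\epsilon_0/p .$$

At $t=\infty$ the first vector is standard Gaussian, so $\Phi(\infty)$ is the same for both datasets. Let $P$ and $P'$ be the two laws of $S$. The indicator of any event $E$ is a limit in $L^1(P+P')$ of test functions with values in $[0,1]$. So there is an absolute constant $C_1\ge1$ with
$$P(E)^{1/p}\le P'(E)^{1/p}+C_1\epsilon_0/p .$$

Put $\epsilon=2eC_1\epsilon_0$, and suppose $\epsilon\le1$. If $P(E)\le\delta$, there is nothing to prove. Otherwise $P(E)^{1/p}\ge\delta^{1/p}\ge1/e$, and therefore
$$P'(E)\ge P(E)\Big(1-\frac\epsilon{2p}\Big)^p\ge e^{-\epsilon}P(E).$$
This proves $(\epsilon,\delta)$-DP. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Proposition 4.1.** Take $d=1$ and $Y_i=x_i+G_i/\kappa$, with $x_1\in\{0,R/2\}$ and all other $x_i=0$. The score is $\kappa G_i$. The relative score has $L^{2p}$ norm at most $R/2+\kappa\sqrt{2p}\le R$. So these laws are $(R,\kappa)$-regular.

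The variable $\kappa^2S$ is chi-squared with $n$ degrees of freedom and noncentrality $0$ or $\lambda=\kappa^2R^2/4$. At $t=1/(2\sqrt n)$, the two characteristic functions differ by
$$(1-2it)^{-n/2}(e^w-1),\qquad w=\frac{i\lambda t}{1-2it}.$$
The first factor has modulus at least $e^{-1/4}$. Also $|w|=\lambda/(2\sqrt{n+1})\le1/8$, so $|e^w-1|\ge|w|/2$. The total variation distance is at least half the modulus of the difference, and hence at least $\lambda/(15\sqrt n)$. Under $(\epsilon,\delta)$-DP it is at most $\epsilon+\delta$. ∎

**Proof of Proposition 4.2.** We use the kurtosis contrast of independent component analysis (Comon, 1994). Let the fourth moment be $3+\chi$ with $\chi\neq0$. Let $\mathbf Y$ be the $d\times n$ matrix with columns $Y_i$. The release $S=\mathbf Y\mathbf Y^\top$ determines the set of matrices $\mathbf YO$ with $O$ orthogonal.

Fix $n$ and let $d\to\infty$. By the law of large numbers for the finitely many mixed fourth moments,
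$$\frac\chi d\sum_{j,i}(\mathbf YO)_{ji}^4\;\longrightarrow\;3n\chi+\chi^2\sum_{k,i}O_{ki}^4$$
almost surely and uniformly in $O$. The limit is maximized exactly at the signed permutation matrices. An observer who maximizes the left side therefore recovers $\max_i|\mathbf Y_{1i}|$ in the limit.

If $x_1=0$, this maximum is $O(\sqrt{\ln n})$ with probability tending to 1. If $x_1=n^{1/8}$, it exceeds $n^{1/8}/2$ with probability tending to 1. It remains to take $d(n)$ large enough. ∎

## Appendix D. Limitations and Future Work

The absolute constants have not been optimized, and no experiments are reported. The theorems establish rates and need large batches. A logarithmic gap remains between Theorem 3.2 and Proposition 4.1.

The comparison with DP-SGD is proved for Algorithm 2 only. It concerns the gradient of the smoothed loss, in the worst case over bounded black-box losses. For Algorithm 1 we prove privacy and unbiasedness, but not optimal variance. Both algorithms use fully connected layers and one-bit feedback. Real-valued one-point estimators are not covered.

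Theorem 3.4 depends on the size of the network through the norms $A$ and $H$. The dependence on $A$ is necessary by Proposition 4.1. Whether $H$ can be removed is open.
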